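# How much persistent excitation does a Riccati observer need? Sharp thresholds for systems with oscillatory modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** An observable pair $(A,C)$ with real eigenvalues remains uniformly observable when its output is weighted by any persistently exciting matrix, such as the projector attached to a direction measurement. With non-real eigenvalues this can fail. This paper determines how much excitation restores the guarantee. Consider the observable pairs with $m$ outputs whose eigenvalues have imaginary parts in $[-\omega,\omega]$, and the weights $0\le Q(t)\le I$ whose mean on every window of length $\delta$ is at least $\mu I$. All the resulting systems are uniformly observable if and only if $\mu>1-1/\min\{m,\Lambda(\omega\delta)\}$, where $\Lambda$ is the explicit constant of the Beurling–Selberg majorant problem. For $m\ge2$ and $\omega\delta\le\pi$ the threshold is $\frac12(1-\frac{\sin\omega\delta}{\omega\delta})$, and in this range sharp thresholds are also obtained for two-sided excitation bounds and for scalar measurements. We further give an exact matrix test for a given $A$ and arbitrary $C$, and characterize the pairs for which any excitation suffices. The results are applied to position estimation with a velocity bias oscillating at known frequencies.

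## I. Introduction

A Riccati observer converges exponentially when the observed system is uniformly observable. In practice one prefers to check a persistent excitation (p.e.) condition, which involves the measurements but not the transition matrix. For a measured direction $y(t)$, this condition asks that the mean of $\Pi_y=I-yy^\top$ on every window of length $\delta$ be at least $\mu I$.

Hamel and Samson ([1, Lemma 2.10], [2, Lemma 2.7]) connected the two properties. If $(A,C)$ is observable and the eigenvalues of $A$ are real, then p.e. implies uniform observability of $(A,\Pi_yC)$, whatever the values of $\delta$ and $\mu$. They also showed, with a direction that turns together with a harmonic oscillator, that the assumption on the eigenvalues cannot simply be dropped.

The real-spectrum result was refined by Wang, Berkane and Tayebi [3]. Berkane [4] recently made it necessary and sufficient by testing each eigenspace separately, and left non-real eigenvalues as an open issue. Tests without a spectral assumption exist [5], [6], but they use derivatives of the output matrix. Oscillatory modes are also covered when the weight is a scalar [7], in which case it cannot follow the direction of the output. None of these results says whether given constants $(\delta,\mu)$ allow one to estimate, for instance, a position from bearings in a tidal current.

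The example of [1] shows that *some* p.e. signals fail. The question addressed here, which to our knowledge has not been considered, is for which constants *none* can fail. The main answer (Theorem 4.1) is the threshold

$$
\mu_m(\omega\delta):=1-\frac1{\min\{m,\Lambda(\omega\delta)\}},\tag{1}
$$

where $m$ is the number of outputs, $\omega$ bounds the imaginary parts of the eigenvalues, and $\Lambda$ is given by (5) below. Above this level, every weight $0\le Q\le I$ preserves observability uniformly, regardless of the state dimension, the real parts of the eigenvalues and the Jordan structure. At this level, a smooth direction measurement hides a trajectory of some such system forever. The example of [1] is the point $\omega\delta=\pi$, $\mu=1/2$ of this boundary.

For $m\ge2$ and $\omega\delta\le\pi$, we also find the exact condition when the excitation has an upper bound (Theorem 4.2), and the threshold for one scalar measurement (Corollary 4.3). Theorem 3.1 treats a given matrix $A$, and Theorem 3.2 identifies all pairs for which the conclusion of the Hamel–Samson lemma holds. All the thresholds are worst-case statements. A particular signal below a threshold may still give uniform observability.

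Several tools are borrowed. The reduction to eigenvectors extends the dominant-term argument of [1], [4] by means of weak-* compactness, a usual device for p.e. systems [7]. The two estimates behind the sufficiency proofs are matrix counterparts of the $L^2$ and $L^1$ large sieve inequalities of Donoho and Logan [8]. The constant $\Lambda(c)$ was found by Beurling and Selberg for $c\in\pi\mathbb N$ (see [9]), by Donoho and Logan for $c<\pi$, and by Littmann [10] in general (see also [11]). What is new is that these constants mark the exact loss of observability for matrix weights. For scalar weights there is no such loss, even with vector-valued signals [12].

Section II gathers definitions and preliminary lemmas. Section III deals with a given system and Section IV with a bound on the frequencies. Section V applies the results to position estimation, and Section VI concludes. The technical lemmas are proved in the Appendix.

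## II. Recalls and preliminary lemmas

The following notation is used.

- The window length $\delta>0$ is fixed, and $\bar Q(t):=\frac1\delta\int_t^{t+\delta}Q(s)\,ds$.
- $\Pi_y:=I-yy^\top$ for a unit vector $y$, and $\operatorname{sinc}z:=\sin z/z$.
- $X\circ Y$ is the entrywise product and $\|X\|$ the spectral norm. By Schur's theorem, $X\circ Y\ge0$ when $X,Y\ge0$.

### A. Excitation and uniform observability

Let $A\in\mathbb R^{n\times n}$ and $C\in\mathbb R^{m\times n}$ be constant. Consider $\dot x=Ax+u$ with the output $\Theta(t)Cx$, where $\Theta$ is bounded, and set $Q=\Theta^\top\Theta$. After scaling, $Q\le I$. We therefore call *weight* any measurable symmetric $m\times m$ matrix function on $[0,\infty)$ with $0\le Q(t)\le I$.

For $0<\mu\le\nu\le1$, let $\mathcal Q(\mu,\nu)$ be the set of weights such that

$$
\mu I\le\bar Q(t)\le\nu I,\qquad\forall t\ge0 .
$$

The upper bound is void when $\nu=1$.

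**Definition 2.1.** The triple $(A,C,Q)$ is *uniformly observable* if there exist $T,\epsilon>0$ such that

$$
W_Q(t,T):=\frac1T\int_0^Te^{A^\top s}C^\top Q(t+s)Ce^{As}ds\ge\epsilon I,\qquad\forall t\ge0.\tag{2}
$$

A set of weights is *sufficient* for $(A,C)$ if each of its elements makes the triple uniformly observable.

The error of the associated Riccati observer obeys

$$
\dot{\tilde x}=(A-PC^\top QC)\tilde x,\qquad \dot P=AP+PA^\top-PC^\top QCP+V.\tag{3}
$$

If $Q$ is continuous, $P(0)$ and the constant matrix $V$ are positive definite, and (2) holds, then $\tilde x=0$ is globally exponentially stable [1, Section II].

### B. Reduction to a matrix problem

Let $\sigma$ be the real part of an eigenvalue of $A$. Denote by $\Omega_\sigma$ the set of real $\xi$ such that $\sigma+i\xi$ is an eigenvalue, and by $E_\sigma$ the space of real vectors in the sum of the corresponding eigenspaces. A *modal output* is a function

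$$
f(t)=Ce^{(A-\sigma I)t}v=\sum_{\xi_j\in\Omega_\sigma}f_je^{i\xi_jt},\qquad v\in E_\sigma\setminus\{0\}.
$$

It is not identically zero when $(A,C)$ is observable. A weight *hides* $f$ if $Q(t)f(t)=0$ almost everywhere.

**Lemma 2.2.** *If some $Q\in\mathcal Q(\mu,\nu)$ hides a modal output, then $W_Q(t,T)$ is singular for all $t$ and $T$. Otherwise $\mathcal Q(\mu,\nu)$ is sufficient for $(A,C)$, and (2) holds with the same $T$ and $\epsilon$ for all its elements.*

The proof is in Appendix A.

With a finite set $\Omega=\{\xi_1,\dots,\xi_N\}\subset\mathbb R$, associate the matrix

$$
S=\big[\operatorname{sinc}\big((\xi_j-\xi_l)\delta/2\big)\big]_{j,l}.
$$

It is the Gram matrix of the functions $e^{i\xi_j\delta t}$ in $L^2(-\frac12,\frac12)$, hence positive definite, and its diagonal entries equal one. A Hermitian $N\times N$ matrix $X$ is called *admissible* for $\Omega$ if

$$
0\le X\le I,\qquad \mu I\le S\circ X\le\nu I .
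$$

Define also

$$
L(\Omega):=\max\{|\eta|^2:\ \eta\in\mathbb C^N,\ S\circ\eta\eta^*\le I\}
=\max\{\operatorname{tr}D:\ D\text{ diagonal},\ 0\le D\le S^{-1}\}.\tag{4}
$$

The two expressions agree because $S\circ\eta\eta^*=\Delta S\Delta^*$ with $\Delta=\operatorname{diag}(\eta_j)$, and $\Delta S\Delta^*\le I$ is equivalent to $\Delta^*\Delta\le S^{-1}$. Thus $L$ is the value of a semidefinite program. By homogeneity, $1/L$ is the minimum of $\|S\circ\eta\eta^*\|$ over unit vectors.

**Lemma 2.3.** *Let $Q\in\mathcal Q(\mu,\nu)$, $f(t)=\sum_{j=1}^Nf_je^{i\xi_jt}$ and $\eta=(|f_1|,\dots,|f_N|)^\top$.*

1. *There is an admissible $X$ such that $\liminf_{T\to\infty}\frac1T\int_0^Tf^*Qf\,dt=\eta^*X\eta$. In particular, $X$ is singular if $Q$ hides $f\not\equiv0$.*
2. *Every admissible $X$ satisfies $X\ge\big(1-(1-\mu)L(\Omega)\big)I$.*

The proof is in Appendix B.

### C. The Beurling–Selberg constant

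Given $c>0$, set

$$
k=\lceil c/\pi\rceil,\qquad\kappa=\frac1c\tan\frac{k\pi-c}2\ge0,\qquad\psi(z)=z+2\arctan(\kappa z).
$$

The function $\psi$ is an odd increasing bijection of $\mathbb R$ with $\psi(c)=k\pi$. For $j\in\mathbb Z$, let $\zeta_j$ solve $\psi(\zeta_j)=(2j-k)\pi$. Then $\zeta_0=-c$, $\zeta_k=c$ and $\zeta_{k-j}=-\zeta_j$. Define

$$
w_j:=\frac1{\psi'(\zeta_j)},\qquad\Lambda(c):=\sum_{j=0}^kw_j .\tag{5}
$$

In particular $\Lambda(k\pi)=k+1$, and

$$
\Lambda(c)=\begin{cases}\dfrac2{1+\operatorname{sinc}c},&0<c\le\pi,\\[3mm]
\dfrac2{1+|\operatorname{sinc}c|}+\dfrac c{c+2|\tan(c/2)|},&\pi<c\le2\pi.\end{cases}\tag{6}
$$

It is known that $2\pi\Lambda(c)$ is the least integral of an entire function of exponential type at most one that majorizes the indicator of $[-c,c]$ ([10], [11, Theorem 5]). We need the following form of this result.

**Lemma 2.4.** *Let $c=\omega\delta$. Every finite set $\Omega\subset[-\omega,\omega]$ satisfies $L(\Omega)\le\Lambda(c)$. Equality holds for $\Omega=\{\zeta_0/\delta,\dots,\zeta_k/\delta\}$, with the maximizer $\eta_j=\sqrt{w_j}$ in (4). Consequently $\Lambda$ is nondecreasing.*

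A direct proof is given in Appendix C.

## III. Excitation conditions for a given system

### A. Given state matrix

**Theorem 3.1.** *For a real square matrix $A$, the following are equivalent.*

1. *$\mathcal Q(\mu,\nu)$ is sufficient for every observable pair $(A,C)$, with any number of outputs.*
2. *For each $\sigma$, every matrix admissible for $\Omega_\sigma$ is nonsingular.*

*When $\nu=1$, both are equivalent to*

$$
\mu>1-\frac1{\max_\sigma L(\Omega_\sigma)}.\tag{7}
$$

*Proof.* Item 2 implies item 1 by Lemmas 2.2 and 2.3.

Conversely, let $X$ be admissible for $\Omega_\sigma$, with $X\eta=0$ and $|\eta|=1$. Set

$$
U(t)=\operatorname{diag}(e^{i\xi_jt}),\qquad Q_0=UXU^*,\qquad y=U\eta .
$$

Then $0\le Q_0\le I$, $Q_0y=0$, and

$$
\bar Q_0(t)=U(t+\tfrac\delta2)\,(S\circ X)\,U(t+\tfrac\delta2)^*.\tag{8}
$$

Identify $\mathbb C^N$ with the Euclidean space $\mathbb R^{2N}$. Then $Q_0$ becomes an element of $\mathcal Q(\mu,\nu)$. Since $\Omega_\sigma=-\Omega_\sigma$, the function $y$ becomes a real sum $\sum_{\xi\in\Omega_\sigma}y_\xi e^{i\xi t}$, with $y_{-\xi}$ the conjugate of $y_\xi$.

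For each $\xi$ with $y_\xi\ne0$, choose an eigenvector $v_\xi$ of $A$ for $\sigma+i\xi$, with $v_{-\xi}$ the conjugate of $v_\xi$. These vectors are independent, so there is a real matrix $C_0$ with $C_0v_\xi=y_\xi$. Let $C_1$ be a real matrix whose complex kernel is their span, and let $C$ be obtained by stacking $C_0$ over $C_1$.

An eigenvector of $A$ in $\ker C_1$ is a multiple of some $v_\xi$, hence is not in $\ker C_0$. By the Hautus test, $(A,C)$ is observable. The weight $\operatorname{diag}(Q_0,\mu I)$ hides the modal output $(y,0)$ generated by $\sum v_\xi$, so item 1 fails.

Finally, let $\nu=1$. Condition (7) implies item 2 by Lemma 2.3. If (7) fails, then for some $\sigma$ there is a unit vector $\eta$ with $S\circ\eta\eta^*\le(1-\mu)I$. The matrix $I-\eta\eta^*$ is then admissible and singular. ∎

### B. Pairs for which any excitation suffices

The next result replaces the real-spectrum assumption of [1] by a necessary and sufficient condition.

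**Theorem 3.2.** *For an observable pair $(A,C)$, the following are equivalent.*

1. *$\mathcal Q(\mu,1)$ is sufficient for every $\mu>0$.*
2. *$(A,C,\Pi_y)$ is uniformly observable for every continuous unit vector $y(t)$ such that $\Pi_y\in\mathcal Q(\mu,1)$ for some $\mu>0$.*
3. *$\dim CE_\sigma=1$ whenever $\sigma$ is the real part of a non-real eigenvalue.*

*Proof.* Under item 3, every modal output has the form $g(t)z$, with $z\neq0$ constant and $g\not\equiv0$ scalar and analytic. A weight that hides it satisfies $Qz=0$ almost everywhere, which excludes p.e. Lemma 2.2 then gives item 1, which contains item 2.

Suppose now that item 3 fails for some $\sigma$. By observability, $\dim CE_\sigma\ge2$. We first find a modal output $f$ that never vanishes and does not stay on a line through the origin.

If some eigenvector $v$ for $\sigma+i\xi$, $\xi>0$, is such that $\operatorname{Re}Cv$ and $\operatorname{Im}Cv$ are independent, take $f=\operatorname{Re}(e^{i\xi t}Cv)$. Otherwise each eigenspace with $\xi\ge0$ has a basis whose images by $C$ are real and nonzero, and together these images span $CE_\sigma$. Among them choose two independent vectors $z_1,z_2$, with frequencies $\xi_1>0$ and $\xi_2\ge0$, and take

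$$
f(t)=z_1\cos(\xi_1t+\varphi)+z_2\cos(\xi_2t).
$$

For $\varphi$ outside a countable set the two cosines have no common zero. Then $f$ never vanishes, and it is parallel to $z_2$ exactly at the zeros of the first cosine.

Set $y=f/|f|$. For a real unit vector $e$ one has $e^\top\Pi_ye=|\Pi_ef|^2/|f|^2$, so

$$
\frac1\delta\int_t^{t+\delta}e^\top\Pi_ye\,ds\ \ge\ \frac{\lambda_{\min}(S)}{\sup|f|^2}\sum_j|\Pi_ef_j|^2 .
$$

The right-hand side is independent of $t$, continuous in $e$, and positive. Hence $\Pi_y$ is p.e. Since it hides $f$, item 2 fails. ∎

## IV. Thresholds under a bound on the frequencies

For $\omega>0$, let $\mathcal S(m,\omega)$ be the set of observable pairs with $m$ outputs and any state dimension whose eigenvalues satisfy $|\operatorname{Im}\lambda|\le\omega$.

### A. Lower bound on the excitation

**Theorem 4.1.** *The set $\mathcal Q(\mu,1)$ is sufficient for every pair in $\mathcal S(m,\omega)$ if and only if $\mu>\mu_m(\omega\delta)$, with $\mu_m$ given by (1). If $0<\mu\le\mu_m(\omega\delta)$, there is a counterexample with $A$ skew-symmetric, $C=I$, and $Q=\Pi_y$, where $y(t)=e^{At}y(0)$.*

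*Proof.* Suppose that the set is not sufficient for some pair. By Lemma 2.2, one of its elements $Q$ hides a modal output $f$. Lemmas 2.3 and 2.4 give

$$
1\le(1-\mu)L(\Omega_\sigma)\le(1-\mu)\Lambda(\omega\delta).
$$

Moreover, the zeros of $f$ are isolated, so $Q(t)$ is singular and $\operatorname{tr}Q(t)\le m-1$ almost everywhere. Averaging gives $m\mu\le m-1$. These two inequalities together mean $\mu\le\mu_m(\omega\delta)$.

For the converse we may assume $m\ge2$, since $\mu_1=0$. Take $c=\min\{\omega\delta,(m-1)\pi\}$ in Section II-C. Then $k+1\le m$ and, by monotonicity, $\Lambda(c)=\min\{m,\Lambda(\omega\delta)\}$.

The vectors $(z_0,\dots,z_k)\in\mathbb C^{k+1}$ with $z_{k-j}$ conjugate to $z_j$ form a real space of dimension $k+1$, on which the Hermitian product is real. The operator $A_0=\operatorname{diag}(i\zeta_j/\delta)$ leaves this Euclidean space invariant and is skew-symmetric on it. Its frequencies lie in $[-\omega,\omega]$. The space contains the unit vectors

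$$
y(t)=\Big(\sqrt{w_j/\Lambda(c)}\;e^{i\zeta_jt/\delta}\Big)_{0\le j\le k}=e^{A_0t}y(0).\tag{9}
$$

By the identity (8), applied to $y(0)y(0)^*$, and by Lemma 2.4, the mean of $yy^*$ on any window is at most $I/\Lambda(c)$.

Pass to real orthonormal coordinates and complete $A_0$ and $y$ with zeros up to dimension $m$. The mean of $\Pi_y$ on any window is then at least $(1-1/\Lambda(c))I=\mu_m(\omega\delta)I$. With $C=I$, this weight hides the modal output $y$. ∎

*Remarks.*

- The simple condition $\mu\ge(\omega\delta)^2/12$ is always sufficient. For $c=\omega\delta\le\pi$, this follows from $1-\operatorname{sinc}c<c^2/6$. For $c>\pi$, the condition forces $c<2\pi$ and $\mu>2/3\ge\mu_m(c)$. When $m\ge2$, letting $c\to0$ shows that 12 cannot be replaced by a larger number.
- Lemmas 2.3 and 2.4 also quantify observability. For $\mu\ge1-1/\Lambda$, with $\Lambda=\Lambda(\omega\delta)$, every modal output retains at least the fraction $1-(1-\mu)\Lambda$ of its mean power after weighting. When $\omega\delta\le(m-1)\pi$, the output (9) and the weight $I-(1-\mu)\Lambda yy^\top$ give equality.

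### B. Two-sided bounds

In adaptive control, p.e. is often stated with an upper bound as well. The next theorem shows that an arbitrarily weak excitation suffices if it is isotropic enough and $\omega\delta<\pi$.

**Theorem 4.2.** *Let $m\ge2$, $\omega\delta\le\pi$ and $\gamma=\operatorname{sinc}(\omega\delta)$. The set $\mathcal Q(\mu,\nu)$ is sufficient for every pair in $\mathcal S(m,\omega)$ if and only if*

$$
\mu>\frac{1-\gamma}2\qquad\text{or}\qquad\frac{\nu-\mu}{\nu+\mu}<\gamma.\tag{10}
$$

*Proof.* The first inequality is sufficient by Theorem 4.1 and (6).

Assume the second. Then $\gamma>0$, so $\omega\delta<\pi$. Let $X$ be admissible for a set $\Omega\subset[-\omega,\omega]$, and put $Y=X-\frac{\mu+\nu}2I$. Then $\|S\circ Y\|\le\frac{\nu-\mu}2$.

Let $\Xi=\operatorname{diag}(\xi_j\delta/2)$. The map $\mathcal D:Z\mapsto\Xi Z-Z\Xi$ has norm at most $\omega\delta$, and it multiplies the entry $(j,l)$ by $(\xi_j-\xi_l)\delta/2$. Euler's product for the sine shows that $1/\operatorname{sinc}z=\sum_p\beta_pz^{2p}$ for $|z|<\pi$, with all $\beta_p\ge0$. Therefore

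$$
Y=\sum_p\beta_p\mathcal D^{2p}(S\circ Y),\qquad\|Y\|\le\frac{\nu-\mu}{2\gamma}<\frac{\mu+\nu}2 .
$$

So $X$ is nonsingular, and Theorem 3.1 applies.

If both inequalities fail, then $h:=2\mu/(1-\gamma)$ satisfies $h\le1$ and $h\le\mu+\nu$. Let $e^{At}$ be the rotation of angle $\omega t$ in the first two coordinates of $\mathbb R^m$, let $C=I$, and set

$$
Q(t)=e^{At}\operatorname{diag}(0,h,\mu,\dots,\mu)\,e^{-At}.\tag{11}
$$

The eigenvalues of $\bar Q(t)$ are $h(1-\gamma)/2=\mu$, then $h(1+\gamma)/2=h-\mu\in[\mu,\nu]$, and $\mu$ for the remaining ones. Thus $Q\in\mathcal Q(\mu,\nu)$, and $Q$ hides $e^{At}e_1$, where $e_1$ is the first basis vector. ∎

When $\omega\delta\ge\pi$, the same example with frequency $\pi/\delta$ shows that even a constant mean $\bar Q=\mu I$, with $\mu\le1/2$, gives no guarantee.

### C. Scalar measurements

A single measurement $d(t)^\top Cx$ with $|d(t)|\le1$ corresponds to the weight $dd^\top$.

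**Corollary 4.3.** *With $m$, $\omega\delta$ and $\gamma$ as in Theorem 4.2, set*

$$
\mu^{\rm sc}:=\frac{1-\gamma}{m-(m-2)\gamma}.
$$

*If $dd^\top\in\mathcal Q(\mu,1)$ with $\mu>\mu^{\rm sc}$, then $(A,C,dd^\top)$ is uniformly observable for every pair in $\mathcal S(m,\omega)$. For each $0<\mu<\mu^{\rm sc}$, this fails for some pair and some piecewise continuous unit vector $d(t)$.*

*Proof.* The mean of $dd^\top$ has trace at most one, so $dd^\top\in\mathcal Q(\mu,\nu)$ with $\nu=1-(m-1)\mu$. For this $\nu$, the second inequality in (10) reads $\mu>\mu^{\rm sc}$.

For the converse, consider (11) at the level $\mu^{\rm sc}$, for which $h+(m-2)\mu^{\rm sc}=1$. Let $\varepsilon_j(t)=(-1)^{\lfloor2^jt\rfloor}$ and

$$
d_p(t)=e^{At}\Big(0,\ \sqrt h,\ \sqrt{\mu^{\rm sc}}\,\varepsilon_1(pt),\ \dots,\ \sqrt{\mu^{\rm sc}}\,\varepsilon_{m-2}(pt)\Big)^\top .
$$

This unit vector is orthogonal to $e^{At}e_1$. The functions $\varepsilon_j$ and $\varepsilon_j\varepsilon_l$, $j\ne l$, are periodic with zero mean. By integration by parts, the window means of $d_pd_p^\top$ and of (11) differ by $O(1/p)$, uniformly in $t$. Hence $d_pd_p^\top\in\mathcal Q(\mu,1)$ for large $p$. ∎

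## V. Position estimation with an oscillating velocity bias

A body with position $x\in\mathbb R^m\setminus\{0\}$, $m\ge2$, moves according to $\dot x=u+a$. The velocity $u$ and the direction $y=x/|x|$ are measured. In [1] the bias $a$ is constant. Suppose instead that

$$
a=a_0+a_1+\dots+a_r,\qquad\dot a_0=0,\qquad\ddot a_j=-\omega_j^2a_j,
$$

with known frequencies $0<\omega_1<\dots<\omega_r=\omega$ and unknown amplitudes and phases.

With $\chi=(x,a_0,a_1,\dot a_1,\dots,a_r,\dot a_r)$ and $C=[I\ \ 0]$, the model is $\dot\chi=A\chi+C^\top u$, $0=\Pi_yC\chi$. Its Riccati observer is

$$
\dot{\hat\chi}=A\hat\chi+C^\top u-PC^\top\Pi_yC\hat\chi,\tag{12}
$$

where $P$ solves (3) with $Q=\Pi_y$.

**Corollary 5.1.**

1. *If $\Pi_y\in\mathcal Q(\mu,1)$ with $\mu>\mu_m(\omega\delta)$, then zero estimation error is globally exponentially stable for (12), whatever the number $r$ of frequencies.*
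2. *If $m\in\{2,3\}$ and $\omega\delta\le(m-1)\pi$, the model has two motions at a constant nonzero distance from each other, with the same measurements and with $\Pi_y\in\mathcal Q(\mu_m(\omega\delta),1)$. No observer converges on both.*

*Proof.* If $u=0$ and $x\equiv0$, then $a\equiv0$, and each $a_j$ vanishes because the frequencies are distinct. So $(A,C)\in\mathcal S(m,\omega)$, and item 1 follows from Theorem 4.1 and Section II-A.

In item 2 one has $c=\omega\delta$ and $k\le2$, so the frequencies of (9) belong to $\{0,\pm\omega\}$. For every $\rho>0$, the motion $x=\rho y$, $u=0$, $a=a_r=\rho\dot y$ obeys the model, and its measurements do not depend on $\rho$. ∎

These critical motions are uniform circular motions. For $\omega\delta\le\pi$, the circle is centred at the source point. For $m=3$ and $\pi<\omega\delta\le2\pi$, it lies on a cone with apex at the source point, whose half-angle $\vartheta$ satisfies $\cos^2\vartheta=w_1/\Lambda(\omega\delta)$. Formula (6) gives the following levels in 3D space.

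| $\omega\delta$ | $\pi/4$ | $\pi/2$ | $3\pi/4$ | $\pi$ | $3\pi/2$ | $2\pi$ |
|---|---|---|---|---|---|---|
| $\mu_3(\omega\delta)$ | 0.050 | 0.182 | 0.350 | 1/2 | 0.575 | 2/3 |

*Remarks.*

- Since $\operatorname{tr}\Pi_y=m-1$, the hypothesis of item 1 can hold only if $\omega\delta<(m-1)\pi$. The window must be shorter than half the shortest period of the bias in the plane, and shorter than that period in 3D space.
- The difference of the squared ranges to two known moving source points $z_1,z_2$ provides $(z_2-z_1)^\top x$. Corollary 4.3 then gives a sufficient condition for uniform observability in terms of the direction $d$ of their baseline.

## VI. Concluding remarks

Oscillatory modes do not prevent one from deducing uniform observability from persistent excitation. They impose a minimal level of excitation, whose worst-case value depends only on $\omega\delta$ and on the number of outputs. This level tends to zero with $\omega$, in agreement with the real-spectrum lemma of [1].

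Two points remain open. The constants $T$ and $\epsilon$ of Lemma 2.2 come from a compactness argument, and explicit values would be needed to evaluate the convergence rate bound of [1]. Also, for two-sided bounds with $\omega\delta>\pi$, Theorem 3.1 remains exact, but we have no closed form comparable to (10).

## Appendix

### A. Proof of Lemma 2.2

If $Q$ hides the modal output generated by $v$, then $e^{At}v$ is in the kernel of $W_Q(t,T)$.

The set $\mathcal Q(\mu,\nu)$ is invariant under forward time shifts. It is bounded and weak-* closed in $L^\infty$, hence weak-* sequentially compact. If $Q_p\to Q$ in this topology and $x_p\to x$, then for every $T$

$$
x_p^\top W_{Q_p}(0,T)x_p\to x^\top W_Q(0,T)x.\tag{13}
$$

Assume that no common constants $T,\epsilon$ exist. After time shifts, there are weights $Q_p$ in the set and unit vectors $x_p$ such that $x_p^\top W_{Q_p}(0,p)x_p<p^{-2}$. Extract a subsequence with limits $Q$ and $x$. Since $TW_{Q_p}(0,T)$ is nondecreasing in $T$, the limit in (13) is zero for every $T$. Thus $Q(s)Ce^{As}x=0$ almost everywhere.

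Write $x=\sum_\lambda x_\lambda$ along the generalized eigenspaces. Let $\sigma$ be the largest real part of a $\lambda$ with $x_\lambda\ne0$. Let $r\ge0$ be the largest integer such that

$$
v:=\frac1{r!}\sum_{\operatorname{Re}\lambda=\sigma}(A-\lambda I)^rx_\lambda\neq0 .
$$

Then $v\in E_\sigma$, and as $p\to\infty$

$$
z_p:=p^{-r}e^{-\sigma p}e^{Ap}x=e^{(A-\sigma I)p}v+o(1).
$$

The vectors $e^{(A-\sigma I)p}v$ stay in a compact subset of $E_\sigma\setminus\{0\}$. Along a subsequence, therefore, $z_p\to v'\in E_\sigma\setminus\{0\}$ and $Q(p+\cdot)\to Q'\in\mathcal Q(\mu,\nu)$. Since $Q(p+s)Ce^{As}z_p=0$ almost everywhere, (13) shows that $Q'$ hides the modal output generated by $v'$. ∎

### B. Proof of Lemma 2.3

Write $f_j=\eta_ju_j$ with unit vectors $u_j\in\mathbb C^m$, and let $G(t)$ be the matrix with columns $e^{i\xi_jt}u_j$. Then $f=G\eta$. Since the frequencies are distinct, $\frac1T\int_0^TG^*G\,dt\to I$.

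Choose a sequence $T\to\infty$ that realizes the lower limit and along which $\frac1T\int_0^TG^*QG\,dt$ converges to a matrix $X$. Then $0\le X\le I$, and the lower limit equals $\eta^*X\eta$.

For real $\xi$, exchanging the order of integration gives

$$
\int_0^Te^{i\xi(t+\delta/2)}\bar Q(t)\,dt=\operatorname{sinc}(\xi\delta/2)\int_0^Te^{i\xi s}Q(s)\,ds+O(1).
$$

Taking $\xi=\xi_l-\xi_j$ in each entry, we obtain along the same sequence

$$
\frac1T\int_0^TG(t+\tfrac\delta2)^*\,\bar Q(t)\,G(t+\tfrac\delta2)\,dt\to S\circ X .
$$

The bounds on $\bar Q$ now give $\mu I\le S\circ X\le\nu I$. This proves item 1.

For item 2, let $R=I-X\ge0$, and let $e$ be a unit eigenvector of $R$ for $\|R\|$. Then $\|R\|ee^*\le R$, and Schur's theorem gives

$$
\|R\|\,(S\circ ee^*)\le S\circ R\le(1-\mu)I .
$$

Since $\|S\circ ee^*\|\ge1/L(\Omega)$, it follows that $\|R\|\le(1-\mu)L(\Omega)$. ∎

### C. Proof of Lemma 2.4

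By scaling, assume $\delta=1$. The nodes and weights are those of Littmann's quadrature [10], and the interpolation step follows the classical Chebyshev–Markov–Stieltjes argument.

*1) The value $\Lambda(c)$ is reached.* Set

$$
\alpha(z)=\frac{z+k\pi}2,\qquad B(z)=\sin\alpha(z)+\kappa z\cos\alpha(z).
$$

For real $z$,

$$
B(z)=\sqrt{1+\kappa^2z^2}\,\sin\frac{\psi(z)+k\pi}2 .
$$

So the real zeros of $B$ are the $\zeta_j$, they are simple, and $B(-z)=(-1)^{k+1}B(z)$.

Put $\theta_j=\arctan(\kappa\zeta_j)$ and $b_j=(-1)^j\cos\theta_j$. Then $\alpha(\zeta_j)=j\pi-\theta_j$, $\cos\alpha(\zeta_j)=b_j$ and $B'(\zeta_j)=1/(2b_jw_j)$. Expanding $\sin(\alpha(z)-\alpha(\zeta_j))$ gives

$$
\operatorname{sinc}\frac{z-\zeta_j}2=2b_j\Big(\frac{B(z)}{z-\zeta_j}-\kappa\cos\alpha(z)\Big).\tag{14}
$$

Evaluating (14) at the nodes shows that the matrix of $\{\zeta_0,\dots,\zeta_k\}$ is

$$
S=\operatorname{diag}(1/w_j)-2\kappa\,bb^\top\le\operatorname{diag}(1/w_j).
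$$

Hence $\eta_j=\sqrt{w_j}$ satisfies $S\circ\eta\eta^*\le I$, and $|\eta|^2=\Lambda(c)$.

*2) An interpolating function.* One has

$$
2iB(z)=e^{i\alpha(z)}(1+i\kappa z)-e^{-i\alpha(z)}(1-i\kappa z).
$$

For $\operatorname{Im}z>0$, the second term has strictly larger modulus than the first. By conjugation, all zeros of $B$ are therefore real.

The function $H(z)=B(z)/\prod_{j=0}^k(z-\zeta_j)$ is even, entire and of exponential type, so Hadamard's theorem gives $H(z)=H(0)\prod_{j>k}(1-z^2/\zeta_j^2)$. Thus $H(z)^{-2}=g(z^2)$, where $g$ and all its derivatives are nonnegative on $[0,c^2]$.

Let $p$ be the polynomial of degree at most $k-1$ that interpolates $g$ at $\zeta_1^2,\dots,\zeta_k^2$, counted with multiplicity. For $z\in[-c,c]$, the remainder formula and the symmetry of the nodes give, for some $\tau\in[0,c^2]$,

$$
g(z^2)-p(z^2)=\frac{g^{(k)}(\tau)}{k!}\,(z^2-c^2)\prod_{j=1}^{k-1}(z-\zeta_j)^2\le0 .
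$$

For real $|z|>c$, every term of Newton's form of $p(z^2)$ is nonnegative. Hence $p(z^2)\ge0$ on $\mathbb R$, and $p(z^2)=|q(z)|^2$ there for a complex polynomial $q$ of degree at most $k-1$. The function $F=Hq$ satisfies

$$
|F|\ge1\ \text{ on }[-c,c],\qquad|F(\zeta_j)|=1\quad(0\le j\le k).
$$

*3) The upper bound.* Expand $q(z)/\prod_{j=0}^k(z-\zeta_j)=\sum_{j=0}^k\rho_j/(z-\zeta_j)$. The degrees differ by at least two, so $\sum_j\rho_j=0$. Also $\rho_j=F(\zeta_j)/B'(\zeta_j)=2b_jw_jF(\zeta_j)$. Identity (14) then gives

$$
F(z)=\sum_{j=0}^kw_jF(\zeta_j)\operatorname{sinc}\frac{z-\zeta_j}2=\int_{-1/2}^{1/2}\phi(t)e^{izt}dt,\qquad\phi(t):=\sum_{j=0}^kw_jF(\zeta_j)e^{-i\zeta_jt}.
$$

Consequently $\|\phi\|_{L^2}^2=\sum_jw_j|F(\zeta_j)|^2=\Lambda(c)$.

Now let $\Omega\subset[-c,c]$ be any finite set, and let $S\circ\eta\eta^*\le I$. The Gram matrix of the functions $\eta_je^{i\xi_jt}$ in $L^2(-\frac12,\frac12)$ is then at most $I$, so these functions satisfy Bessel's inequality. Applying it to the conjugate of $\phi$ gives

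$$
|\eta|^2\le\sum_j|\eta_j|^2|F(\xi_j)|^2\le\|\phi\|_{L^2}^2=\Lambda(c).\qquad∎
$$
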